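# Tight bounds for testing signed majorities with real queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

By results of Ron and Servedio, testing whether a function on $\{+1,-1\}^n$ is a signed majority takes $(\log n)^{\Theta(1)}$ adaptive queries and $n^{\Theta(1)}$ non-adaptive queries. We determine how far these bounds drop when the function is defined on $\mathbb R^n$ and may be queried at any real point. Distance is measured under either the uniform distribution on the cube or the standard Gaussian distribution. For every fixed $\epsilon<1/4$ we prove matching bounds:

- (Upper bound) With two-sided error, $O(\log\log n)$ adaptive queries or $O(\log n)$ non-adaptive queries suffice.
- (Lower bound) Every adaptive tester makes $\Omega(\log\log n)$ queries, and every non-adaptive tester makes $\Omega(\log n)$ queries.

We also show that one-sided testers still need $\Omega(\log n)$ adaptive or $n^{\Omega(1)}$ non-adaptive queries, and that testers whose queries lie in $\{-M,\dots,M\}^n$ need $\Omega(\log n/\log(M\log n))$ queries.

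The hard functions for our main lower bound are built from a variant of the Kalton–Peck map of Banach space theory. The weight of each variable changes slowly with the relative magnitude of that variable in the query.

## 1 Introduction

### 1.1 Background and motivation

A *signed majority* is a function $\mathrm{Maj}_\sigma(x)=\mathrm{sign}(\sigma\cdot x)$ with $\sigma\in\{+1,-1\}^n$. These functions show that a subclass can be much harder to test than the class containing it. General halfspaces are testable with $\mathrm{poly}(1/\epsilon)$ queries, both on the cube and in Gaussian space [15]. For signed majorities on the cube, Matulef et al. [16] gave a non-adaptive tester with $\sqrt n\cdot\mathrm{poly}(1/\epsilon)$ queries and a non-adaptive lower bound of $\Omega(\log n)$.

Ron and Servedio [19] raised the non-adaptive lower bound to $\Omega(n^{1/12})$, which implies $\Omega(\log n)$ for adaptive testers. They also gave an adaptive tester with $\mathrm{poly}(\log n,1/\epsilon)$ queries. Central limit theorems of the kind behind their lower bound were later sharpened in work on monotonicity [5, 4], and a similar adaptivity gap was found for monotonicity of halfspaces [6].

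These lower bounds depend on the queries being Boolean. A signed majority is naturally defined on all of $\mathbb R^n$, and in Gaussian space real queries are the usual form of access. Such queries can compare weights directly. The two points $1.1e_i\pm e_j$ receive the same label from every signed majority, but different labels from $\mathrm{sign}(w\cdot x)$ if $|w_j|>1.1|w_i|$. The hard instances of [16, 19] are therefore recognized with $O(1)$ real queries.

This suggests a constant-query tester: check that $f$ is close to a halfspace, and then compare a few weights. The difficulty is that the first check concerns typical points and the second concerns very atypical ones. We determine the cost of verifying that $f$ uses the same weights on both. We know of no earlier super-constant lower bound for this problem with real queries, and of no earlier tester making $o(\log n)$ queries.

### 1.2 Our results: Optimal algorithms and lower bounds for real queries

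Throughout, $\mu$ is either the uniform distribution on $\{+1,-1\}^n$ or the standard Gaussian distribution, and every result holds for both. A tester has query access to $f:\mathbb R^n\to\{+1,-1\}$. It must accept if $f$ equals a signed majority on all of $\mathbb R^n$, and reject if $f$ is $\epsilon$-far under $\mu$ from every signed majority. For uniform $\mu$ this is the problem of [19] with a stronger oracle. We do not improve the bounds for Boolean queries.

**Theorem 1** *Signed majorities can be tested with two-sided error using $\mathrm{poly}(1/\epsilon)\cdot\log\log n$ adaptive real queries, or $\mathrm{poly}(1/\epsilon)\cdot\log n$ non-adaptive real queries.*

Both bounds are exponentially smaller than the corresponding lower bounds of [19]. Our main lower bound shows that their dependence on $n$ is optimal.

**Theorem 2** *Fix $\epsilon<1/4$. Even with arbitrary real queries and two-sided error, a non-adaptive tester for signed majorities must make $\Omega(\log n)$ queries, and an adaptive tester must make $\Omega(\log\log n)$ queries.*

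Our tester has two-sided error, and its queries mix coordinates of very different magnitudes. Both features are necessary.

**Theorem 3** *Fix $\epsilon<1/4$.*

1. *A one-sided tester with real queries must make $n^{\Omega(1)}$ queries if it is non-adaptive, and $\Omega(\log n)$ queries if it is adaptive.*
2. *An adaptive two-sided tester whose queries are integer vectors in $\{-M,\dots,M\}^n$ must make $\Omega(\log n/\log(M\log n))$ queries.*

In the voting interpretation, the case $M=1$ says that allowing abstentions leaves the adaptive complexity at $(\log n)^{\Theta(1)}$ for uniform $\mu$.

### 1.3 A high-level discussion of the ideas behind our proofs

**The lower bound.** Give variable $i$ the weight $\sigma_i\cos t+\tau_i\sin t$, where $\sigma_i,\tau_i$ are random signs. The angle $t$ depends on the query. It is $0$ when $x_i$ is large relative to the rest of $x$, and it rises to $\pi/4$ over $\Theta(\log n)$ scales as $x_i$ becomes small. Sparse queries then see the signed majority $\mathrm{Maj}_\sigma$, while typical points see a majority of only half the variables.

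This function is a random halfspace composed with a nonlinear map $\Phi:\mathbb R^n\to\mathbb R^{2n}$. We show that $\Phi$ changes the angle between any two vectors by $O(1/\log^2 n)$. Each pair of queries then contributes only $O(1/\log^2 n)$ to the tester's advantage.

The map $\Phi$ is an exponentiated form of the Kalton–Peck map $x\mapsto(x_i\log(|x_i|/\|x\|))_i$ [11]. The fact that a near-isometry in dimension $n$ can deviate from linearity by a factor of $\log n$ more than its distortion is known from work of Matoušková [14] and Kalton [10]. We replace $\|x\|$ by the norm of the tail of $x$. Otherwise a tester could change every angle $t$ by adding a huge multiple of $\sigma_1e_1-\sigma_2e_2$, which a signed majority ignores. The remaining analysis uses invariance arguments as in [9, 2, 19] and Gaussian comparison as in [13].

**The upper bound.** The algorithm of [19] halves the number of variables about $\log n$ times and checks consistency at each step. We check all these scales at once. Each variable receives variance $2^l$ with probability about $2^{-l}$, so that all scales contribute about equally to $\sigma\cdot x$.

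We then check that the weights of $f$ hardly change when variables move up one scale. This resembles a direct product test [7]. A constant number of measurements of relative precision $O(1/\log n)$ turns out to suffice. Each measurement costs $O(\log\log n)$ queries by binary search, or $O(\log n)$ queries by exhaustive search.

## 2 Preliminaries

### 2.1 Basic definitions

All functions are measurable, $\mathrm{sign}(0)=+1$, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis. We write SMAJ for the set of the $2^n$ functions $\mathrm{Maj}_\sigma$ on $\mathbb R^n$.

**Definition 1 (Testing with real queries)** *A function $f:\mathbb R^n\to\{+1,-1\}$ is $\epsilon$-far from* SMAJ *if $\Pr_{x\sim\mu}[f(x)\ne \mathrm{Maj}_\sigma(x)]>\epsilon$ for all $\sigma$. A tester accepts each $f\in\mathrm{SMAJ}$, and rejects each $\epsilon$-far $f$, with probability at least $2/3$. It is* one-sided *if it accepts each $f\in\mathrm{SMAJ}$ with probability 1, and* non-adaptive *if its queries do not depend on earlier answers.*

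A $q$-query adaptive tester can be simulated non-adaptively by querying all of the fewer than $2^q$ points in its decision tree. So in Theorems 2 and 3(1) it suffices to prove the non-adaptive bounds.

### 2.2 Hermite expansions

For $d\in\mathbb R^n_{\ge0}$, let $\mathcal G(d)$ be the centered Gaussian distribution with independent coordinates of variances $d_i$. Thus $\mathcal G(\mathbf 1)$ is the standard Gaussian.

Every $U\in L^2(\mathcal G(\mathbf 1))$ has an orthogonal Hermite expansion $\sum_{m\ge0}U_m$, in which $U_1$ is linear. If $x,z$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, then $\mathrm E[U(x)U(z)]=\sum_m\rho^m\,\mathrm E[U_m^2]$. Moreover, hypercontractivity gives, for every set $B$,
$$\Pr[x\in B,\ z\in B]\le\Pr[x\in B]^{2/(1+\rho)}.\tag{1}$$
See [17, Chapters 9 and 11].

### 2.3 Results from probability

We use the following case of the Kolmogorov–Rogozin inequality [18, Chapter III].

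**Theorem 4** *For nonzero $a\in\mathbb R^n$, $b\in\mathbb R$, $\lambda>0$ and uniform $\sigma\in\{+1,-1\}^n$,*
$$\Pr[|\sigma\cdot a-b|\le\lambda]=O\Big(\lambda\Big/\sqrt{\textstyle\sum_i\min(a_i^2,\lambda^2)}\Big).$$

We also use the Gaussian interpolation formula. Let $X,Y$ be independent centered Gaussian vectors with covariances $\Sigma,\Sigma'$, and let $Z_s=\sqrt sX+\sqrt{1-s}\,Y$. For smooth $h$ with bounded derivatives, integration by parts gives
$$\mathrm E\,h(X)-\mathrm E\,h(Y)=\frac12\int_0^1\sum_{j,j'}(\Sigma_{jj'}-\Sigma'_{jj'})\,\mathrm E[\partial_j\partial_{j'}h(Z_s)]\,ds.\tag{2}$$

## 3 Useful Technical Claims

The first lemma analyzes a Gaussian version of the linearity test of [3]. Related tests appear in [12, 8, 1], and the Hermite calculation follows the approach of [12]. We need to tolerate both small errors and arbitrary outliers, with no loss depending on $n$ or on the range of the function.

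**Lemma 1** *Let $\gamma>0$ be at most a sufficiently small absolute constant, let $\delta>0$, and let $d$ have positive entries. Suppose that $F:\mathbb R^n\to\mathbb R$ is bounded and that independent $x,y\sim\mathcal G(d)$ satisfy*
$$\big|F(x)+F(y)-\sqrt2\,F\big((x+y)/\sqrt2\big)\big|\le4\delta\tag{3}$$
*with probability at least $1-\gamma/2$. Then some $w\in\mathbb R^n$ satisfies $\Pr_{x\sim\mathcal G(d)}[|F(x)-w\cdot x|>\delta/\sqrt\gamma]\le\gamma$.*

**Proof:** By rescaling, assume $d=\mathbf 1$. Call $r$ *achievable* if $\Pr[|F(x)-w\cdot x|>r]\le\gamma$ for some $w$. All large $r$ are achievable. So it suffices to show that if $r\ge\delta/\sqrt\gamma$ is achievable, then so is $r/2$.

Let $U(x)=F(x)-w\cdot x$ when this has magnitude at most $r$, and let $U(x)=0$ otherwise. Put $z=(x+y)/\sqrt2$ and $D=U(x)+U(y)-\sqrt2U(z)$. Always $|D|\le4r$, and $|D|\le4\delta$ except with probability $3.5\gamma$. Hence $\mathrm E[D^2]\le72\gamma r^2$. On the other hand,
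$$\mathrm E[D^2]=(2-\sqrt2)^2U_0^2+\sum_{m\ge1}4\big(1-2^{(1-m)/2}\big)\mathrm E[U_m^2]\ \ge\ \tfrac13\mathrm E[(U-U_1)^2].$$
Let $V(x)=F(x)-w\cdot x-U_1(x)$ and $B=\{x:|V(x)|>r/4\}$. By Chebyshev's inequality, $\Pr[x\in B]\le\gamma+16\cdot216\gamma\le3500\gamma$.

Suppose that $|V(z)|>r/2$ and (3) holds. Since $F-V$ is linear, $|V(x)|+|V(y)|\ge r/\sqrt2-4\delta>r/2$. So $z\in B$, and at least one of $x,y$ lies in $B$. By (1) with $\rho=1/\sqrt2$,
$$\Pr[|V(z)|>r/2]\le\gamma/2+2(3500\gamma)^{1.17}\le\gamma.$$
Thus $r/2$ is achievable. ■

**Definition 2 (Random levels)** *Let $L=\lfloor\log_2n\rfloor$. Draw the pairs $\omega_i=(\ell_i,c_i)$ independently for $i\in[n]$, where $\Pr[\ell_i=l]=2^{-l-1}$ for $0\le l<L$, $\Pr[\ell_i=L]=2^{-L}$, and $c_i$ is an independent fair bit. Set $\ell'_i=\min(\ell_i+1,L)$ if $c_i=1$, and $\ell'_i=0$ otherwise. Put $d_i=2^{\ell_i}$ and $d'_i=2^{\ell'_i}$.*

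A direct check shows that $\ell'$ has the same distribution as $\ell$.

**Lemma 2** *Let $X$ be a function of $\ell$ and $Y$ a function of $\ell'$, with medians $m$ and $m'$. If $\Pr[|X-Y|>s]\le1/20$, then $|m-m'|\le s$.*

**Proof:** Let $T=\{i:c_i=1\}$, so that $\ell'$ is determined by $T$ and $\ell_T$. For a mean-zero function $U(\ell)$ and fixed $T$, the functions $\mathrm E[U\mid\ell_T]$ and $\mathrm E[U\mid\ell_{[n]\setminus T}]$ are projections of $U$ onto orthogonal subspaces. Since $T$ is distributed like its complement, $\mathrm E\big[\mathrm E[U\mid T,\ell_T]^2\big]\le\mathrm E[U^2]/2$. By Cauchy–Schwarz, a function of $\ell$ and a function of $\ell'$ have correlation at most $1/\sqrt2$ in magnitude.

Suppose $m'>m+s$; the other case is symmetric. The events $X\le m$ and $Y\ge m'$ each have probability at least $1/2$. So they occur together with probability at least $\frac14-\frac1{4\sqrt2}>\frac1{20}$, a contradiction. ■

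**Lemma 3** *One can sample $x\sim\mu$ together with dependent vectors $g^1,\dots,g^4$, each distributed as $\mathcal G(\mathbf 1)$, so that $x=g^1+g^2+g^3+g^4$.*

**Proof:** For Gaussian $\mu$, take $(x\pm\sqrt3y)/2$ and $\pm y$, where $y\sim\mathcal G(\mathbf 1)$ is independent of $x$.

For uniform $\mu$, treat the coordinates independently. Let $\varphi$ be the normal density, and let $\nu$ be the density proportional to $\min(\varphi(t),\varphi(t+1))$. This minimum has integral greater than $1/2$, so $\nu'(t)=2\varphi(t)-\frac12(\nu(t)+\nu(t-1))$ is also a density.

Draw $s\sim\nu$ and $s'\sim\nu'$. Form the pair $(s+1,s)$ if $x_i=1$, or $(s,s+1)$ if $x_i=-1$. Assign this pair and $(s',s')$, in random order, to $(g^1_i,-g^2_i)$ and $(g^3_i,-g^4_i)$. Each entry has density $\varphi$, and $g^1_i+\dots+g^4_i=x_i$. ■

For the lower bounds we smooth unions of orthants, as in [9, 2]. Put $\xi=n^{-1/32}$. Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[\xi,\infty)$, with $m$-th derivative $O(\xi^{-m})$ for $m\le3$. For $A\subseteq\{+1,-1\}^q$ define
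$$h_A(z)=\sum_{a\in A}\prod_{j=1}^q\chi(a_jz_j).$$
Then $0\le h_A(z)\le\mathbb 1[\mathrm{sign}(z)\in A]$, with equality on the right if all $|z_j|\ge\xi$. The summands live on different orthants. So partial derivatives of order $m\le3$ are $O(\xi^{-m})$, and
$$|\partial_j\partial_{j'}h_A(z)|\le\chi'(|z_j|)\,\chi'(|z_{j'}|)\qquad(j\ne j').\tag{4}$$
Call $y\in\mathbb R^n$ *flat* if $\|y\|\le1$ and $\|y\|_\infty\le n^{-1/8}$.

**Lemma 4** *Let $y^1,\dots,y^q$ be flat. Let $(V_i)_{i\le n}$ and $(V'_i)_{i\le n}$ be sequences of independent mean-zero vectors in $\mathbb R^q$ whose $j$-th entries have $L^3$ norm $O(|y^j_i|)$. Let $\Gamma=\sum_{i,j,j'}|\mathrm{Cov}(V_i)_{jj'}-\mathrm{Cov}(V'_i)_{jj'}|$. Then for all $A$ and $b\in\mathbb R^q$,*
$$\Big|\mathrm E\,h_A\big(b+\textstyle\sum_iV_i\big)-\mathrm E\,h_A\big(b+\sum_iV'_i\big)\Big|=O(\xi^{-2}\Gamma+q^3n^{-1/32}).$$

**Proof:** Replace $V_i$ by $V'_i$ one index at a time, and expand $h_A$ to second order. The first-order terms cancel, and the second-order terms contribute $O(\xi^{-2}\Gamma)$. The remainders total
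$$O(\xi^{-3})\sum_i\Big(\sum_j|y^j_i|\Big)^3\le O(\xi^{-3}q^2)\sum_{i,j}|y^j_i|^3=O(\xi^{-3}q^3n^{-1/8}).\qquad■$$

## 4 A $\mathrm{poly}(1/\epsilon)\cdot\log\log n$-Query Testing Algorithm for SMAJ

### 4.1 A high-level overview

Define $\sigma_i=f(e_i)$. The only signed majority that $f$ can equal is $\mathrm{Maj}_\sigma$. We test closeness to this function while reading only a few of the $\sigma_i$.

We first turn $f$ into a real-valued function $F$, which should approximate $\sigma\cdot x$. A linearity check then gives a weight vector $w^d$ for most variance vectors $d$. Three more checks compare $w^d$ with $w^{\mathbf 1}$, with $w^{d'}$, and, at the top level, with $\sigma$. For most $i$ they link $w^{\mathbf 1}_i$ to $\sigma_i$ by a chain of $L+2$ small steps.

For a small absolute constant $c>0$, set
$$\gamma=c\epsilon^6,\qquad\delta=\frac\gamma5\sqrt{n/L},\qquad R=\gamma^{-2}\sqrt{nL}.$$
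If $n<1/\gamma$, we read all of $\sigma$ and compare $f$ with $\mathrm{Maj}_\sigma$ on $O(1/\epsilon)$ samples from $\mu$. So assume $n\ge1/\gamma$.

### 4.2 Some useful subroutines

**4.2.1 Measuring a linear form.** Let $J=\lceil R/\delta\rceil$. Given $x$, put $p(j)=f(x-j\delta\sigma_1e_1)$ for $|j|\le J$, and set $p(-J-1)=+1$ and $p(J+1)=-1$. A fixed binary search finds $j$ with $p(j)=+1$ and $p(j+1)=-1$. Define $F(x)=j\delta$.

For every $f$ this defines a bounded function $F$. One evaluation costs $O(\log J)$ adaptive queries, or $O(J)$ non-adaptive queries (to $e_1$ and all the points $x+j\delta e_1$). If $f=\mathrm{Maj}_\sigma$ and $|\sigma\cdot x|\le R$, then $|F(x)-\sigma\cdot x|\le\delta$.

**4.2.2 Consistency checks.** Suppose $a\le d$ coordinatewise and $u\sim\mathcal G(a)$. The *$d$-reading* of $u$ is $\frac12(F(y+u)-F(y-u))$ for a fresh $y\sim\mathcal G(d-a)$. Both points $y\pm u$ have distribution $\mathcal G(d)$. We use four kinds of check.

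- **Lin$(d)$.** Draw $x,y\sim\mathcal G(d)$ and check (3).
- **Agree$(d,d')$.** Draw $u\sim\mathcal G(\min(d,d'))$, with the minimum taken coordinatewise. Check that its $d$-reading and $d'$-reading differ by at most $2\delta$.
- **Top$(d)$.** Let $a_i=2^L$ if $d_i=2^L$, and $a_i=0$ otherwise. Fail if $a$ has more than $2/\gamma^3$ nonzero entries. Otherwise draw $u\sim\mathcal G(a)$, compute $\sigma\cdot u$ by querying the relevant $e_i$, and check that the $d$-reading of $u$ is within $2\delta$ of $\sigma\cdot u$.
- **Sign.** Draw $x,g^1,\dots,g^4$ as in Lemma 3, and check that $f(x)\sum_{m=1}^4F(g^m)\ge-4\delta$.

### 4.3 The Algorithm

> **Algorithm 1: Testing signed majorities with real queries**
>
> 1. Repeat $\lceil3/\gamma^2\rceil$ times: draw $d,d'$ as in Definition 2, and run Lin$(\mathbf 1)$, Lin$(d)$, Agree$(d,d')$, Agree$(d,\mathbf 1)$, Top$(d)$ and Sign. Reject if any check fails.
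> 2. Estimate $\Pr_{x\sim\mathcal G(\mathbf 1)}[|F(x)|\le\sqrt n]$ to within $\gamma$, with confidence $0.95$. Reject if the estimate is below $p_0-2\gamma$, where $p_0=\Pr[|Z|\le1]$ for a standard normal $Z$.
> 3. Accept.

**Lemma 5 (Completeness)** *If $f\in\mathrm{SMAJ}$, then Algorithm 1 accepts with probability at least $2/3$.*

**Proof:** The algorithm evaluates $F$ at $O(\gamma^{-2})$ points $z$. Each satisfies $\mathrm E[(\sigma\cdot z)^2]\le n(L/2+1)\le nL$. So with probability $1-O(\gamma^2)$ they all have $|\sigma\cdot z|\le R$, and all evaluations are accurate to within $\delta$.

The expected number of variables at level $L$ is less than 2. So with probability $1-O(\gamma)$ the limit in Top is never exceeded. When both events hold, every check in Step 1 passes.

Finally, $\Pr[|F(x)|\le\sqrt n]\ge\Pr[|\sigma\cdot x|\le\sqrt n-\delta]\ge p_0-\gamma$. Hence Step 2 passes with probability at least $0.95$. ■

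**Lemma 6 (Soundness)** *If Algorithm 1 accepts $f$ with probability greater than $1/3$, then $\Pr_{x\sim\mu}[f(x)\ne\mathrm{Maj}_\sigma(x)]\le\epsilon$.*

**Proof:** The hypothesis implies that each of the six checks fails with probability at most $\gamma^2$ in a single repetition, and that
$$\Pr_{x\sim\mathcal G(\mathbf 1)}[|F(x)|\le\sqrt n]\ge p_0-3\gamma.\tag{5}$$

Call $d$ *linear* if Lin$(d)$ fails with probability at most $\gamma/2$. For linear $d$, fix a vector $w^d$ given by Lemma 1. For other $d$, set $w^d=0$. The vector $\mathbf 1$ is linear, and we write $w=w^{\mathbf 1}$.

Call $\omega=(\omega_1,\dots,\omega_n)$ *good* if $d$ and $d'$ are linear and each of Agree$(d,d')$, Agree$(d,\mathbf 1)$ and Top$(d)$ fails with probability at most $\gamma$ given $\omega$. By Markov's inequality, $\beta:=\Pr[\omega\text{ is not good}]\le7\gamma$.

Fix a good $\omega$. The $d$-reading of $u$ is within $\delta/\sqrt\gamma$ of $w^d\cdot u$ except with probability $2\gamma$, and likewise for $d'$. So in Agree$(d,d')$, the centered Gaussian $(w^d-w^{d'})\cdot u$ has magnitude at most $3\delta/\sqrt\gamma$ with probability at least $1-5\gamma\ge1/2$. Its variance is therefore at most $\Delta:=25\delta^2/\gamma=\gamma n/L$. The same reasoning applies to the other two checks. Thus every good $\omega$ satisfies
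$$\sum_i\min(d_i,d'_i)(w^d_i-w^{d'}_i)^2\le\Delta,\qquad\sum_i(w^d_i-w_i)^2\le\Delta,\qquad\sum_{i:\ell_i=L}2^L(w^d_i-\sigma_i)^2\le\Delta.\tag{6}$$

The main step is the following claim.

**Claim 7** *There is a set $B\subseteq[n]$ with $|B|=O(\gamma n)$ and $\sum_{i\notin B}(w_i-\sigma_i)^2=O(\gamma n)$.*

We first finish the proof assuming the claim. By (5) and the choice of $w$, a standard Gaussian $x$ satisfies $|w\cdot x|\le(1+\sqrt\gamma)\sqrt n$ with probability at least $p_0-4\gamma$. Hence $\|w\|^2\le(1+O(\sqrt\gamma))n$. The claim gives $\sum_{i\notin B}w_i^2\ge(1-O(\sqrt\gamma))n$. So $\sum_{i\in B}w_i^2=O(\sqrt\gamma\,n)$, and therefore $\|w-\sigma\|^2=O(\sqrt\gamma\,n)$.

Now let $x\sim\mu$. The Sign check and the choice of $w$ give $f(x)(w\cdot x)\ge-2\sqrt{\gamma n}$ except with probability $\gamma^2+4\gamma$. By Chebyshev's inequality, $|(w-\sigma)\cdot x|\le\gamma^{1/6}\sqrt n$ except with probability $O(\gamma^{1/6})$. Also, $|\sigma\cdot x|>3\gamma^{1/6}\sqrt n$ except with probability $O(\gamma^{1/6}+n^{-1/2})$. When all three events hold, $f(x)=\mathrm{Maj}_\sigma(x)$. The total exceptional probability is $O(\gamma^{1/6})\le\epsilon$.

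**Proof of Claim 7:** Let $B$ consist of those $i$ for which $\Pr[\omega\text{ is not good}\mid\omega_i]>1/100$ for some value of $\omega_i$. The $n$ functions $\Pr[\omega\text{ is not good}\mid\omega_i]-\beta$ are projections of a single indicator onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $\beta$. Each value of $\omega_i$ has probability at least $1/(2n)$, and $\beta\le1/200$. So each $i\in B$ contributes $\Omega(1/n)$ to this sum, and $|B|=O(\gamma n)$.

Let $m_i(l)$ be a median of $w^d_i$ conditioned on $\ell_i=l$. Write $I$ for the indicator that $\omega$ is good, and define
$$v_{i,l}=\mathrm E[I\,(w^d_i-w^{d'}_i)^2\mid\omega_i=(l,1)]\qquad(0\le l<L),$$
$$v_i^-=\mathrm E[I\,(w^d_i-w_i)^2\mid\ell_i=0],\qquad v_i^+=\mathrm E[I\,(w^d_i-\sigma_i)^2\mid\ell_i=L].$$
The event $\omega_i=(l,1)$ has probability $2^{-l-2}$, and on it $\min(d_i,d'_i)=2^l$. Multiplying (6) by $I$ and taking expectations gives
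$$\sum_{i,l}v_{i,l}\le4\Delta,\qquad\sum_iv_i^-\le2\Delta,\qquad\sum_iv_i^+\le\Delta.$$

Fix $i\notin B$ and condition on $\omega_i=(l,1)$. Now $w^d_i$ is a function of the other coordinates of $\ell$, with median $m_i(l)$. Similarly $w^{d'}_i$ is a function of the other coordinates of $\ell'$, with median $m_i(l+1)$. They differ by more than $5\sqrt{v_{i,l}}$ with probability at most $\frac1{100}+\frac1{25}=\frac1{20}$. Lemma 2 gives
$$|m_i(l)-m_i(l+1)|\le5\sqrt{v_{i,l}}.$$
The same argument, with $Y$ constant, gives $|m_i(0)-w_i|\le5\sqrt{v_i^-}$ and $|m_i(L)-\sigma_i|\le5\sqrt{v_i^+}$. By Cauchy–Schwarz over these $L+2$ steps,
$$\sum_{i\notin B}(w_i-\sigma_i)^2\le25(L+2)\cdot7\Delta=O(\gamma n).$$
■ **(Claim 7 and Lemma 6)**

**Proof of Theorem 1:** Lemmas 5 and 6 give correctness. The algorithm makes $O(\gamma^{-5})$ direct queries to $f$ and $O(\gamma^{-2})$ evaluations of $F$, all at points chosen independently of the answers. Since $J=O(L/\gamma^3)$, the two ways of evaluating $F$ give the two stated bounds. ■

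## 5 An $\Omega(\log n)$ lower bound for non-adaptive testing of SMAJ

From now on $n$ is sufficiently large.

### 5.1 The construction

Let $K=\lfloor\sqrt n\rfloor$. Let $N(x)$ be the norm of $x$ after deleting its $K$ coordinates of largest magnitude. This is the distance from $x$ to the set of $K$-sparse vectors, so $N$ is 1-Lipschitz. For every $a\ge N(x)$,
$$\sum_{i:\,|x_i|\le n^{-1/4}a}x_i^2\le N(x)^2+Kn^{-1/2}a^2\le2a^2.\tag{7}$$

Put $\kappa=3\pi/\ln n$, and define the continuous function
$$\psi(r)=\begin{cases}\pi/4&r\le n^{-1/3},\\ \kappa\ln(n^{-1/4}/r)&n^{-1/3}\le r\le n^{-1/4},\\0&r\ge n^{-1/4}.\end{cases}$$
Let $t_i(x)=\psi(|x_i|/N(x))$, with $t_i(x)=0$ if $N(x)=0$. Define
$$\Phi(x)=\big((x_i\cos t_i(x))_{i\le n},\ (x_i\sin t_i(x))_{i\le n}\big)\in\mathbb R^{2n}.$$
The map $\Phi$ preserves norms and commutes with scalar multiplication. Its $i$-th pair of coordinates is within $n^{-1/4}N(x)$ of $(x_i,0)$. In particular $\Phi$ is continuous, including at points where $N(x)=0$.

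For independent uniform $\sigma,\tau\in\{+1,-1\}^n$, let
$$f_{\rm yes}(x)=\mathrm{sign}(\sigma\cdot x),\qquad f_{\rm no}(x)=\mathrm{sign}\big((\sigma,\tau)\cdot\Phi(x)\big).$$

**Lemma 8** *With probability $1-o(1)$, both $f_{\rm no}$ and $\mathrm{sign}((\sigma+\tau)\cdot x)$ are $(1/4-o(1))$-far from* SMAJ.

**Proof:** With probability $1-o(1)$, a point $x\sim\mu$ has $\|x\|_\infty\le2\sqrt{\ln n}$ and $\|x\|^2\ge n/2$. Then $N(x)^2\ge n/3$, every $t_i(x)$ equals $\pi/4$, and the two functions agree at $x$. So it suffices to treat the second function.

That function depends only on the variables in $S=\{i:\sigma_i=\tau_i\}$, and with probability $1-o(1)$ we have $|S|=(1/2+o(1))n$. For any sign vector $\sigma'$, write $\sigma'\cdot x=U+V$, where $U$ is the sum over $S$. If $|V|>|U|$ then $\mathrm{Maj}_{\sigma'}(x)=\mathrm{sign}(V)$, which is a fair coin given $x_S$ and $|V|$. The distance is thus at least $\frac12\Pr[|V|>|U|]=\frac14-o(1)$, by the central limit theorem. ■

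**Lemma 9** *For every deterministic non-adaptive algorithm $\mathcal T$ making $q$ real queries,*
$$\big|\Pr[\mathcal T\text{ rejects }f_{\rm yes}]-\Pr[\mathcal T\text{ rejects }f_{\rm no}]\big|=O\Big(\frac{q^2}{\log^2n}+\frac{q^3}{n^{1/32}}\Big).$$

By Lemma 8, a tester with $\epsilon<1/4$ achieves a difference of at least $1/3-o(1)$ for some fixing of its coins. So Lemma 9 implies Theorem 2.

### 5.2 Proof of Lemma 9

We first show that $\Phi$ nearly preserves angles.

**Lemma 10** *For unit vectors $x,y$ we have $|\Phi(x)\cdot\Phi(y)-x\cdot y|\le6\kappa^2(1-|x\cdot y|)$.*

**Proof:** Let $z(s)$ traverse a segment in the open positive orthant, and write $N=N(z(s))$ and $t_i=t_i(z(s))$. These are Lipschitz functions of $s$. Almost everywhere,
$$|N'|\le\|z'\|,\qquad|t_i'|\le\kappa\big(|z_i'|/z_i+|N'|/N\big),$$
and $t_i'=0$ if $z_i>n^{-1/4}N$. Hence, by (7),
$$\Big\|\frac d{ds}\Phi(z(s))\Big\|^2=\|z'\|^2+\sum_iz_i^2(t_i')^2\le\|z'\|^2+2\kappa^2\|z'\|^2+4\kappa^2(N')^2\le(1+6\kappa^2)\|z'\|^2.$$
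By integration and continuity, $\|\Phi(u)-\Phi(v)\|^2\le(1+6\kappa^2)\|u-v\|^2$ for all nonnegative vectors $u,v$.

Now take $u_i=|x_i|$ and $v_i=|y_i|$. The angles $t_i$ depend only on absolute values, so
$$|x\cdot y-\Phi(x)\cdot\Phi(y)|\le\sum_iu_iv_i\big(1-\cos(t_i(u)-t_i(v))\big)=\tfrac12\big(\|\Phi(u)-\Phi(v)\|^2-\|u-v\|^2\big).$$
This is at most $3\kappa^2\|u-v\|^2\le6\kappa^2(1-|x\cdot y|)$. ■

This gives the desired bound when the coefficients are Gaussian.

**Lemma 11** *Let $y^1,\dots,y^q\in\mathbb R^n$. Let $X_j=g\cdot y^j$ and $Y_j=g'\cdot\Phi(y^j)$, where $g,g'$ are independent standard Gaussian vectors. For all $A$ and $b$, we have $|\mathrm E\,h_A(b+X)-\mathrm E\,h_A(b+Y)|\le3q^2\kappa^2$.*

**Proof:** Apply (2). The diagonal terms vanish because $\Phi$ preserves norms, and terms involving a zero vector also vanish. For any other pair $j\ne j'$, put $P=\|y^j\|\|y^{j'}\|$ and $\rho=y^j\cdot y^{j'}/P$. By Lemma 10 the two covariances differ by at most $6\kappa^2(1-|\rho|)P$. So we may assume $|\rho|<1$.

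The correlation $\rho_s$ of coordinates $j,j'$ of $Z_s$ satisfies $1-\rho_s^2\ge1-|\rho_s|\ge(1-|\rho|)/2$. Their joint density is therefore at most $\big(2\pi P\sqrt{(1-|\rho|)/2}\big)^{-1}$. The right side of (4) has integral 4 over the plane. So the unordered pair $\{j,j'\}$ contributes at most
$$\frac{6\kappa^2(1-|\rho|)P\cdot4}{2\pi P\sqrt{(1-|\rho|)/2}}\le6\kappa^2.$$
Summing over pairs proves the lemma. ■

It remains to pass from signs to Gaussians. Real queries need not be flat, so we first set aside their large coordinates.

**Normalizing the queries.** Let $k=\lceil n^{1/4}\rceil$. Let $H$ be the union, over all queries, of the positions of their $k$ coordinates of largest magnitude. Thus $|H|\le qk$.

A query with fewer than $k$ nonzero entries is supported in $H$ and has $N(x)=0$. Both functions answer it with $\mathrm{sign}(\sigma_H\cdot x_H)$. Hence $\mathcal T$ rejects exactly when the answers to the remaining queries lie in a set $A=A(\sigma_H)$, which is the same for both functions. Call the remaining queries $x^1,\dots,x^{q'}$, where $q'\le q$.

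For such a query $x$, let $x^*>0$ be its $k$-th largest magnitude. Positive scaling does not affect the answers, so we may assume
$$\sum_i\min\big(x_i^2,(x^*)^2\big)=1.\tag{8}$$
Then $x^*\le n^{-1/8}$ and $N(x)\le1$, and the $K$-th largest magnitude of $x$ is at most $K^{-1/2}$. Let $\tilde x$ be $x$ with its coordinates in $H$ set to zero. By (8), $\tilde x$ is flat.

**Claim 12** $\ \|\Phi(x)-(x-\tilde x,0)-\Phi(\tilde x)\|=O(\sqrt q\,n^{-1/8})$.

**Proof:** The coordinates in $H$ contribute a vector of norm at most $\sqrt{|H|}\,n^{-1/4}$.

For the other coordinates, note that $N(\tilde x)$ is the norm of $x$ after deleting at most $K+|H|$ entries. Therefore $N(x)^2-|H|/K\le N(\tilde x)^2\le N(x)^2$, and so $0\le N(x)-N(\tilde x)\le\sqrt{|H|/K}$.

Define $\Phi_a(\tilde x)$ like $\Phi(\tilde x)$, but with $a$ in place of $N(\tilde x)$. Outside $H$, the vector $\Phi(x)$ agrees with $\Phi_{N(x)}(\tilde x)$. For almost every $a>N(\tilde x)$, inequality (7) gives
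$$\Big\|\frac d{da}\Phi_a(\tilde x)\Big\|\le\frac\kappa a\sqrt{2a^2}=\sqrt2\,\kappa.$$
These coordinates thus contribute at most $\sqrt2\kappa\sqrt{|H|/K}$. Both contributions are $O(\sqrt q\,n^{-1/8})$. ■

**Completing the proof.** Let $S_j=\sigma\cdot x^j$ and $S'_j=(\sigma,\tau)\cdot\Phi(x^j)$. In both sums, the coefficient of $\sigma_i$ has magnitude at least $|x^j_i|/\sqrt2$. Condition on $\tau$ and apply Theorem 4, using (8) and $\xi\ge n^{-1/8}$. This shows that each of $|S_j|$ and $|S'_j|$ is at most $\xi$ with probability $O(\xi)$. So the two rejection probabilities are within $O(q\xi)$ of $\mathrm E\,h_A(S)$ and $\mathrm E\,h_A(S')$.

Put $b_j=\sigma_H\cdot x^j_H$, so that $S_j=b_j+\sigma\cdot\tilde x^j$. Let $S''_j=b_j+(\sigma,\tau)\cdot\Phi(\tilde x^j)$. By Claim 12, $\mathrm E|S'_j-S''_j|=O(\sqrt q\,n^{-1/8})$. So replacing $S'$ by $S''$ changes $\mathrm E\,h_A$ by $O(\xi^{-1}q^{3/2}n^{-1/8})$.

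Now condition on $\sigma_H$, which fixes $A$ and $b$. In $S$ and in $S''$, replace the signs $\sigma_i,\tau_i$ with $i\notin H$ by independent standard Gaussians. By Lemma 4 with $\Gamma=0$, this costs $O(q^3n^{-1/32})$. By Lemma 11, the resulting expectations differ by at most $3q^2\kappa^2$. Adding the errors proves Lemma 9. ■

## 6 Lower bounds for one-sided error and for bounded queries

### 6.1 Proof of Theorem 3(1)

Let $f(x)=\mathrm{sign}(\sigma\cdot x+\sqrt n\,x_r)$, where $\sigma$ and $r\in[n]$ are uniform. Under either choice of $\mu$, this function agrees with $\mathrm{sign}(x_r)$ with probability at least $3/4-o(1)$. A signed majority does so with probability $1/2+o(1)$. Hence $f$ is $(1/4-o(1))$-far from SMAJ.

Since SMAJ is finite, almost every fixing of the coins of a one-sided tester accepts all of SMAJ. Fix such coins for a non-adaptive tester with $q$ queries, and normalize the queries as in Section 5.2. We show that its answers on $f$ are usually consistent with some signed majority.

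Let $\Pi$ be the orthogonal projection onto the span of the $\tilde x^j$, and let $u=\sqrt n\,\Pi e_r$. Then $\mathrm E_r\|u\|^2\le q$. So with probability at least $0.9-qk/n$, we have $r\notin H$ and $\|u\|^2\le10q$. Fix such an $r$. The vector $u$ vanishes on $H$ and satisfies $u\cdot\tilde x^j=\sqrt n\,x^j_r$.

Obtain $u'$ from $u$ by zeroing the entries of magnitude greater than 1. Then $|(u-u')\cdot\tilde x^j|\le10q\,n^{-1/8}$. Let $\sigma'$ agree with $\sigma$ on $H$, and elsewhere have independent $\pm1$ entries with means $u'_i$. With $b_j=\sigma_H\cdot x_H^j+u'\cdot\tilde x^j$, we have
$$\sigma'\cdot x^j=b_j+(\sigma'-u')\cdot\tilde x^j,\qquad\sigma\cdot x^j+\sqrt n\,x^j_r=b_j+\sigma\cdot\tilde x^j+(u-u')\cdot\tilde x^j.$$

The tester never rejects $\mathrm{Maj}_{\sigma'}$, so $h_A$ vanishes on the first vector of sums. Condition on $\sigma_H$ and apply Lemma 4, with $\Gamma\le q^2n^{-1/4}\|u'\|^2\le10q^3n^{-1/4}$. The shifts $(u-u')\cdot\tilde x^j$ cost a further $O(\xi^{-1}q^2n^{-1/8})$. So $h_A$ has expectation $O(q^3n^{-1/32})$ on the second vector.

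By Theorem 4, the probability of rejecting $f$ exceeds this expectation by at most $O(q\xi)$. Overall, $f$ is rejected with probability at most $0.1+O(q^3n^{-1/32})$. Hence $q=\Omega(n^{1/96})$. ■

### 6.2 Proof of Theorem 3(2)

We may assume $M\le n^{1/8}$ and $1\le q\le(\log_2n)/200$. Fix a decision tree of depth $q$. Choose $T$ with $\ln T$ uniform in $[\frac12\ln n,\frac34\ln n]$. Call $x$ *small* if it has at most $T$ nonzero entries, and *large* otherwise.

Take independent uniform sign vectors $\sigma,\sigma',\tau$. Define three functions, all equal to $\mathrm{sign}(\sigma\cdot x)$ on small points. On large points let
$$f_0(x)=\mathrm{sign}(\sigma\cdot x),\qquad f_1(x)=\mathrm{sign}(\sigma'\cdot x),\qquad f_2(x)=\mathrm{sign}\big((\sigma'+\tau)\cdot x/\sqrt2\big).$$
Then $f_0\in\mathrm{SMAJ}$, and by Lemma 8, $f_2$ is $\epsilon$-far with probability $1-o(1)$.

**Comparing $f_1$ with $f_2$.** Fix $\sigma$ and $T$. The tree has fewer than $2^q$ large queries, and each is flat after scaling to unit norm. By Theorem 4 and Lemma 4, the rejection probabilities differ by $O(8^qn^{-1/32})=o(1)$.

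**Comparing $f_0$ with $f_1$.** Fix $T$ and a leaf. Let $U$ be the union of the supports of the small queries on its path, so $|U|\le qT$. Obtain $\sigma''$ from $\sigma$ by resampling the coordinates in $U$. Since $\sigma''$ is uniform and independent of $\sigma_U$, using it in place of $\sigma'$ does not change the probability that $f_1$ reaches this leaf.

By Hoeffding's inequality, each query satisfies $|(\sigma-\sigma'')\cdot x|\le10Mq\sqrt T$ except with probability $2e^{-25q}$. Summing over leaves, the total variation distance between the leaves reached by $f_0$ and $f_1$ is at most $0.01+\Pr[\mathcal E]$. Here $\mathcal E$ is the event that some large query on the path of $f_0$ has $|\sigma\cdot x|\le10Mq\sqrt T$.

The path of $f_0$ does not depend on $T$. For a nonzero query $x$ with support size $s_x$, put $v_x=\max(1,|\sigma\cdot x|)$ and $b_x=\max(0,\ln(s_x/v_x^2))$. The event $\mathcal E$ implies that, for some $x$ on the path, $\ln T$ lies in
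$$I_x=[\ln s_x-b_x-2\ln(10Mq),\ \ln s_x].$$

Call a set of queries *separated* if their support sizes differ pairwise by factors of at least 100. For a fixed separated set, expose $\sigma$ on the supports in increasing order of size. Each query $x$ has at least $s_x/2$ unexposed nonzero integer entries when its turn comes. By Theorem 4, conditionally on the past, $\Pr[v_x\le v]=O(v/\sqrt{s_x})$ for all $v>0$. Thus $\Pr[e^{b_x/4}\ge y]=O(y^{-2})$, and the conditional expectation of $e^{b_x/4}$ is $O(1)$.

There are at most $4^q$ subsets of root-to-leaf paths. By Markov's inequality and a union bound, with probability at least $0.99$ every separated subset of a path has $\sum b_x=O(q)$.

By the Vitali covering lemma, the intervals $I_x$ on the path have a disjoint subfamily covering at least a third of their union. Disjoint intervals come from separated queries. So with probability at least $0.99$ the union has length $O(q\log(10Mq))$, and
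$$\Pr[\mathcal E]\le0.01+O\big(q\log(10Mq)/\log n\big).$$
A tester must distinguish $f_0$ from $f_2$ with advantage $1/3-o(1)$. Hence $q\log(10Mq)=\Omega(\log n)$, which gives the stated bound. ■
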